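\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\row}{\mathrm{row}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\id}{id}
\allowdisplaybreaks

\begin{document}
\title[Non-covariant change of measure]{Stability of covariant entropy
inequalities\\ under a non-covariant change of measure}
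\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum Holley--Stroock argument of Junge, LaRacuente and Rouz\'e requires
both the old and the new reference state to be compatible with the dynamics. We
remove the requirement on the new state. In finite dimensions, consider channels
that are covariant for the modular group of a full-rank state $h$. Suppose that
the loss of relative entropy to $h$ under one of them is bounded by a positive
combination of the losses under the others. We prove that the same inequality
holds for every full-rank reference state $\sigma$, up to a factor
$C\kappa(1+\ln\kappa)$, where $\kappa=\|\sigma h^{-1}\|\|h\sigma^{-1}\|$ and $C$
is universal. The factor is optimal up to the logarithm, and covariance for $h$
cannot be dropped. As a consequence, adding an arbitrary Lindbladian to a
primitive covariant one costs at most this factor in the (complete) modified
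logarithmic Sobolev constant, when $\sigma$ is a full-rank invariant state of
the sum. We also obtain dimension-free stability of strong data processing
constants and of Shearer's inequality.
\end{abstract}
\maketitle

\section{Introduction}

Noise makes quantum states harder to tell apart, and many estimates on
decoherence and thermalization measure this effect in relative entropy. The
modified logarithmic Sobolev inequality (MLSI) does so for a Markov semigroup,
and its complete version (CLSI) allows the system to be entangled with an
environment. Strong data processing inequalities do the same for a single
channel, and quasi-factorization inequalities for the erasure of subsystems.
These inequalities are best understood when the reference state has a symmetry:
it is maximally mixed, or a product state, or in detailed balance with the
dynamics. Such symmetries are destroyed by generic perturbations. We ask whether
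the inequalities are destroyed with them.

\head{The classical perturbation principle.}
Let $K$ be a Markov kernel between finite sets, $\mu$ a probability measure and
$\nu=f\mu$. The relative entropy lost under $K$ is
\[
D(\nu\|\mu)-D(\nu K\|\mu K)=\inf_{f'>0}\sum_{x,y}\mu(x)K(x,y)\,G(f(x),f'(y)),
\]
where $G(a,q)=a\ln(a/q)-a+q\ge0$. For fixed $f$ this is monotone in $\mu$. Hence
every linear inequality between such losses passes from $\mu$ to any other
measure $\mu'$ at the price of the factor
$\|d\mu'/d\mu\|_\infty\|d\mu/d\mu'\|_\infty$. This is the argument of Holley and
Stroock \cite{HS}. It needs no relation between $\mu'$ and $K$.

\head{Quantum changes of measure.}
Junge, LaRacuente and Rouz\'e \cite{JLR} found a quantum counterpart, in which
the density $f$ becomes $\sigma^{-1/2}\rho\sigma^{-1/2}$. They compare two
semigroups whose common jump operators are eigenvectors of the modular groups of
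both invariant states, and these two states commute. Their method was applied to
conditional expectations in \cite{BCR}, and Junge and Wu \cite{JW} studied
stability under changes of the jump operators. The MLSI is also known to survive
the addition of a Hamiltonian or a Lindbladian that is compatible with the
original equilibrium \cite{LaR,MRSCT}. Changes of a Gibbs weight on a
finite-dimensional energy subspace are treated in \cite{BRS} for logarithmic
Sobolev inequalities. For a general invariant state one can instead estimate
entropy decay by a spectral gap. The bounds of \cite{GR,GJLL} were extended
beyond detailed balance by Gao and Guo \cite{GG}, but this route loses the
logarithm of an index that grows with the dimension.

Our result has no such loss and assumes no relation between the new state and
the dynamics. For a channel $\Phi$, define the \emph{entropy loss}
\[
D_\Phi(\rho\|\sigma):=D(\rho\|\sigma)-D(\Phi(\rho)\|\Phi(\sigma)).
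\]
Given a full-rank state $h$, call $\Phi$ \emph{$h$-covariant} if
\begin{equation}\label{cov}
\Phi(h^{it}Ah^{-it})=\Phi(h)^{it}\,\Phi(A)\,\Phi(h)^{-it}
\qquad\text{for all $A$ and all }t\in\RR .
\end{equation}
This holds for unital channels if $h$ is maximally mixed, for partial traces if
$h$ is a product state, and for channels in GNS detailed balance with $h$
\cite{CM}. It always holds for $\Phi=\tr$, in which case $D_\Phi=D$ on states.
We measure a change of reference state by
\[
\kappa=\kappa(\sigma,h):=\|\sigma h^{-1}\|\,\|h\sigma^{-1}\| .
\]
For commuting states this is the classical Holley--Stroock factor. For maximally
mixed $h$ it is the condition number of $\sigma$.

\begin{theorem}\label{main}
There is a universal constant $C$ with the following property. Let $h$ be a
full-rank state on a finite-dimensional Hilbert space, let $\Phi_0,\dots,\Phi_m$
be $h$-covariant channels, and let $c_1,\dots,c_m\ge0$ be such that
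\begin{equation}\label{hyp}
D_{\Phi_0}(\rho\|h)\le\sum_{i=1}^m c_i\,D_{\Phi_i}(\rho\|h)
\end{equation}
for all full-rank states $\rho$. Then, for all full-rank states $\rho$ and
$\sigma$,
\[
D_{\Phi_0}(\rho\|\sigma)\le
C\kappa\,(1+\ln\kappa)\sum_{i=1}^m c_i\,D_{\Phi_i}(\rho\|\sigma).
\]
\end{theorem}

The state $\sigma$ need not commute with $h$, and the channels need neither
preserve $\sigma$ nor be $\sigma$-covariant. A factor of at least $\kappa/4$ is
necessary. In contrast with the classical case, the theorem is false without a
hypothesis on $h$, even for one qubit and $\kappa$ arbitrarily close to $1$.

As a first application, let $\cL$ generate a primitive semigroup that commutes
with the modular group of its full-rank invariant state $h$. Let $\cK$ be any
Lindbladian, of any strength, such that $\cL+\cK$ has a full-rank invariant
state $\sigma$. Then
\[
\alpha_{\mathrm{MLSI}}(\cL)\le
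C\kappa(1+\ln\kappa)\,\alpha_{\mathrm{MLSI}}(\cL+\cK),
\]
and the same holds for $\alpha_{\mathrm{CLSI}}$. Neither generator has to
satisfy detailed balance. As a second application, Shearer's inequality for
conditional relative entropies holds for every full-rank reference state, with a
constant that depends only on its ratio $\kappa$ to a product state.

The proof replaces the linear change of measure of \cite{JLR} by a nonlinear
one. From $(\rho,\sigma,h)$ we construct an operator $X>0$, independent of the
channel, such that $D_\Phi(\rho\|\sigma)$ is comparable to $D_\Phi(X\|h)$ plus a
quadratic remainder. Inequality \eqref{hyp} controls the first term, and its
linearization controls the second.

\head{Outline of the paper.}
Section \ref{sec:calc} expresses entropy losses through a derivation attached to
a covariant channel. Section \ref{sec:main} constructs the change of measure and
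proves Theorem \ref{main}. Sections \ref{sec:mlsi} and \ref{sec:sdpi} contain
the applications, and Section \ref{sec:sharp} discusses optimality.

\head{Notations and definitions.}
Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ and $\|\cdot\|_2$
for the operator and Hilbert--Schmidt norms, $|A|^2=A^*A$, and $P^A_a$ for the
spectral projection of $A$ at $a$, which is zero if $a$ is not an eigenvalue.
Channels $\Phi:\cB(\cH)\to\cB(\cH')$ are completely positive and trace
preserving. We restrict $\cH'$ to the support of $\Phi(1)$, so that $\Phi$
preserves positive definiteness. We use
$D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ for all $\rho,\sigma>0$, normalized
or not. Then $D_\Phi(\rho\|\sigma)$ is homogeneous of degree one in $\rho$ and
of degree zero in $\sigma$. The letter $C$ denotes universal constants that may
change from line to line. Integrals without limits are over $\RR$.

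\section{Covariant channels and entropy loss}\label{sec:calc}

In this section $\Phi$ is $h$-covariant and $h'=\Phi(h)$. The calculus we use is
a concrete form of Takesaki's crossed product by the modular group \cite{Tak}.
Its twisted commutators are analogous to those of Carlen and Maas \cite{CM}.

\head{The derivation of a covariant channel:}
By \eqref{cov}, the Choi operator of $\Phi$, acting on the Hilbert--Schmidt
space $\cB(\cH,\cH')$, commutes with the unitary group
$K\mapsto h'^{-it}Kh^{it}$. A common eigenbasis gives a Kraus decomposition
$\Phi(A)=\sum_jK_jAK_j^*$ with
\begin{equation}\label{kraus}
K_jh=e^{\omega_j}h'K_j,\qquad \sum_jK_j^*K_j=1,\qquad
\sum_je^{\omega_j}K_jK_j^*=1 ,
\end{equation}
where $\omega_j\in\RR$ and the last identity follows from $\Phi(h)=h'$. Put
\[
V=\sum_jK_j^*\otimes\langle j|,\qquad
b=\sum_je^{\omega_j}|j\rangle\langle j| .
\]
For an operator $X>0$ on $\cH$ and a function $F$, we write
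\[
X'=\Phi(X),\qquad \tilde X=X'\otimes b,\qquad
\delta(F(X))=F(X)V-VF(\tilde X).
\]
Note that $VV^*=1$ and $hV=V\tilde h$.

A \emph{field} is a measurable map $r\mapsto A_r$ from $\RR$ to $\cB(\cH)$. A
\emph{companion} for $A$ is any choice of a field $A'$ with values in
$\cB(\cH')$. Once a companion is chosen, we set
\[
\tilde A_r=\sum_jA'_{r-\omega_j}\otimes|j\rangle\langle j|,\qquad
\delta A_r=A_rV-V\tilde A_r .
\]
Sums, products, adjoints and translates of fields are given the corresponding
companions. Then
\begin{equation}\label{leib}
\delta(AB)=A\,\delta B+(\delta A)\,\tilde B .
\end{equation}
A field of the form $F(\ln X-r)$ always has the companion $F(\ln X'-r)$. Its
lift is $F(\ln\tilde X-r)$, so the two uses of $\delta$ agree. For
operator-valued functions on $\RR$ we define
\[
\tn A^2=\int e^r\|A_r\|_2^2\,dr,\qquad
\|A\|_\row^2=\Big\|\int A_rA_r^*\,dr\Big\| .
\]
For a fixed operator $B$ we have
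\begin{equation}\label{row}
\int\|BA_r\|_2^2\,dr\le\|A\|_\row^2\|B\|_2^2 .
\end{equation}
Also $\|\tilde A\|_\row=\|A'\|_\row$. Finally, for $\tn A<\infty$ let
\[
(TA)_s=\sum_je^{\omega_j}K_jA_{s+\omega_j}K_j^*,\qquad
Q_\Phi(A)=\tn A^2-\tn{TA}^2 .
\]
The map $T$ commutes with adjoints, and
\begin{equation}\label{Tint}
\int e^s(TA)_s\,ds=\Phi\Big(\int e^rA_r\,dr\Big)
\end{equation}
whenever the integrals converge absolutely.

\begin{lemma}\label{proj}
Let $\tn A<\infty$.
\begin{enumerate}
\item[(i)] If $\tn{A'}<\infty$, then $\tn{\delta A}^2=Q_\Phi(A)+\tn{TA-A'}^2$.
In particular $\tn{\delta(A^*)}=\tn{\delta A}$.
\item[(ii)] For every field $W'$ on $\cH'$, the companion $A'=TA$ minimizes
$\tn{(\delta A)\tilde W}$ among all companions.
\item[(iii)] $|TA|^2\le T(|A|^2)$ pointwise, and $\|TA\|_\row\le\|A\|_\row$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $j$-th component of $\delta A_r$ is
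$\delta_jA_r=A_rK_j^*-K_j^*A'_{r-\omega_j}$. By \eqref{kraus},
\[
\sum_je^{\omega_j}|\delta_jA_{s+\omega_j}|^2
=T(|A|^2)_s-|(TA)_s|^2+|(TA)_s-A'_s|^2 .
\]
If $E_s$ denotes this operator, then
$\tn{(\delta A)\tilde W}^2=\int e^s\tr(W_s'^*E_sW'_s)\,ds$. This gives (ii), and
together with \eqref{Tint} it gives (i). Positivity of $E_s$ for $A'=TA$ is the
first claim in (iii). Apply that claim to $A^*$, integrate in $s$ and use
\eqref{kraus} to get the second.
\end{proof}

\begin{lemma}[Linearization]\label{lin}
Under the hypotheses of Theorem \ref{main},
$Q_{\Phi_0}(A)\le\sum_ic_iQ_{\Phi_i}(A)$ for every field with $\tn A<\infty$.
\end{lemma}

\begin{proof}
Let $\gamma_h(B)=\int_0^\infty\tr\big(B^*(h+t)^{-1}B(h+t)^{-1}\big)dt$. For
$B=B^*$,
\[
D_\Phi(h+\eps B\|h)=\tfrac{\eps^2}2\big(\gamma_h(B)-\gamma_{h'}(\Phi(B))\big)
+O(\eps^3).
\]
So the forms $\gamma_h-\gamma_{h'}\circ\Phi$ satisfy the analogue of \eqref{hyp}
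on self-adjoint operators. They satisfy it on all operators, because
$\gamma_h(B_1+iB_2)=\gamma_h(B_1)+\gamma_h(B_2)$ for self-adjoint $B_1,B_2$.

Suppose $hBh^{-1}=\lambda B$. Then $h'\Phi(B)h'^{-1}=\lambda\Phi(B)$, and
\begin{gather*}
\gamma_h(B)-\gamma_{h'}(\Phi(B))=\frac{\ln\lambda}{\lambda-1}\,q_\Phi(B),\\
q_\Phi(B):=\|Bh^{-1/2}\|_2^2-\|\Phi(B)h'^{-1/2}\|_2^2 ,
\end{gather*}
where the fraction is $1$ at $\lambda=1$. Different eigenspaces are orthogonal
for $q_\Phi$, hence $q_{\Phi_0}\le\sum_ic_iq_{\Phi_i}$.

Put $\hat A(w)=\int e^{wr}A_r\,dr$ for $w=\frac12+i\xi$, as a Fourier transform
in $L^2$. By \eqref{kraus},
$\widehat{TA}(w)=\Phi(\hat A(w)h^{1-w})h'^{\,w-1}$. Plancherel's theorem gives
$Q_\Phi(A)=\frac1{2\pi}\int q_\Phi(\hat A(w)h^{1-w})\,d\xi$, and the claim
follows.
\end{proof}

\head{Entropy loss for a general reference state:}
Let $f(v)=e^v/(1+e^v)$. To $\rho,\sigma>0$ we attach the field
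\begin{equation}\label{defx}
x_r=\sum_{a,s,\eta}f\big(\ln(a\eta/s)-r\big)\,P^\rho_aP^\sigma_sP^h_\eta .
\end{equation}
Its \emph{canonical companion} is given by the same formula for
$(\rho',\sigma',h')$. When $\sigma=h$, we have $x_r=f(\ln\rho-r)$. The next
proposition rescales the variational formula of Kosaki \cite{Kos}. The
completion of squares in its proof underlies the monotonicity argument of
\cite{LR}, and appears in this form in \cite[Eq.~(3.3)]{GG}.

\begin{prop}\label{kosaki}
Assume $h\le\sigma\le\kappa h$. For a companion with $\tn{x'}<\infty$, put
\[
J(x')=\int\|\rho^{1/2}\delta x_r\|_2^2\,dr+\tn{\delta x}^2 .
\]
Then $D_\Phi(\rho\|\sigma)\le\kappa J(x')$. For the canonical companion,
$J(x')\le D_\Phi(\rho\|\sigma)$.
\end{prop}

\begin{proof}
For $t>0$ consider
$\cF_t(p)=\|\rho^{1/2}(1-p)\|_2^2+t\|\sigma^{1/2}p^*\|_2^2$ on $\cB(\cH)$. Its
minimizer solves $\rho(1-p_t)=tp_t\sigma$, so
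\[
p_t=\sum_{a,s}\frac a{a+ts}P^\rho_aP^\sigma_s,\qquad
\min\cF_t=\sum_{a,s}\frac{ats}{a+ts}\tr(P^\rho_aP^\sigma_s).
\]
Integration gives
$D(\rho\|\sigma)=\int_0^\infty\big(\frac{\tr\rho}{1+t}-\frac1t\min\cF_t\big)dt$.
Let $\cF'_t$ be the functional of $(\rho',\sigma')$. Then
$D_\Phi(\rho\|\sigma)=\int_0^\infty(\min\cF'_t-\min\cF_t)\frac{dt}t$.

For any $p'_t\in\cB(\cH')$ set $\partial p_t=p_tV-V(p'_t\otimes1)$ and
$\partial p_t^*=p_t^*V-V(p_t'^*\otimes1)$. The adjoint of $\Phi$ is
$A\mapsto V(A\otimes1)V^*$, so
\begin{align*}
\cF'_t(p'_t)&=\|\rho^{1/2}((1-p_t)V+\partial p_t)\|_2^2
+t\|\sigma^{1/2}(p_t^*V-\partial p_t^*)\|_2^2\\
&=\min\cF_t+\|\rho^{1/2}\partial p_t\|_2^2+t\|\sigma^{1/2}\partial p_t^*\|_2^2 .
\end{align*}
Indeed, the cross terms add up to
$2\re\tr\big((\rho(1-p_t)-tp_t\sigma)^*(\partial p_t)V^*\big)=0$. Therefore
\begin{equation}\label{sos}
D_\Phi(\rho\|\sigma)\le\int_0^\infty\|\rho^{1/2}\partial p_t\|_2^2\frac{dt}t
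+\int_0^\infty\|\sigma^{1/2}\partial p_t^*\|_2^2\,dt ,
\end{equation}
with equality if $p'_t$ minimizes $\cF'_t$ for every $t$.

Now $x_rP^h_\eta=p_{e^r/\eta}P^h_\eta$. Given $x'$, define $p'$ by
$x'_rP^{h'}_\eta=p'_{e^r/\eta}P^{h'}_\eta$ for all $r,\eta$. The canonical
companion corresponds to the minimizers of $\cF'_t$. Since
$P^h_\eta V=VP^{\tilde h}_\eta$, we have, for $t=e^r/\eta$,
\[
(\delta x_r)P^{\tilde h}_\eta=(\partial p_t)P^{\tilde h}_\eta,\qquad
P^h_\eta\,\delta(x_r^*)=P^h_\eta\,\partial p_t^* .
\]
Change variables separately for each $\eta$ and sum. The first integral in
\eqref{sos} becomes $\int\|\rho^{1/2}\delta x_r\|_2^2dr$, while
\[
\int_0^\infty\|h^{1/2}\partial p_t^*\|_2^2\,dt=\tn{\delta(x^*)}^2=\tn{\delta x}^2
\]
by Lemma \ref{proj}(i). Both claims now follow from $h\le\sigma\le\kappa h$.
\end{proof}

\head{Entropy loss for the covariant reference state:}
Let $X>0$. Choose orthonormal eigenbases $Xe_k=a_ke_k$ and
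$\tilde Xv_l=q_lv_l$, and let $V_{kl}=\langle e_k,Vv_l\rangle$. Then
\begin{equation}\label{bregman}
D_\Phi(X\|h)=\sum_{k,l}|V_{kl}|^2\,G(a_k,q_l).
\end{equation}
To see this, note first that $\sum|V_{kl}|^2a_k=\tr X=\sum|V_{kl}|^2q_l$ by
\eqref{kraus}. Next, $\sum|V_{kl}|^2a_k\ln a_k=\tr X\ln X$. Finally,
$V\ln\tilde h=(\ln h)V$ and
$\ln\tilde X-\ln\tilde h=(\ln X'-\ln h')\otimes1$ give
$\sum|V_{kl}|^2a_k\ln q_l=\tr X\ln h+D(X'\|h')$.

For $L\ge1$ define the weight $W^L_r=\big(L+(r-\ln\tilde X)_+\big)^{1/2}$.

\begin{lemma}\label{frame}
Let $Y$ be a field with $\int|Y_r|^2dr\le4$ and $\int e^r|Y_r|^2dr=X>0$. Then,
for every companion of $Y$,
\[
\|\delta(X^{1/2})\|_2^2\le9\,Q_\Phi(Y),\qquad
D_\Phi(X\|h)\le16\,\tn{(\delta Y)W^1}^2 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{proj}(ii) we may take $Y'=TY$, so that
$\tn{\delta Y}^2=Q_\Phi(Y)=:Q$. Let $Z=X'-\int e^s|Y'_s|^2ds$. By Lemma
\ref{proj}(iii) and \eqref{Tint}, $0\le Z\le X'$ and $\tr Z=Q$. Since
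$\int e^r|\tilde Y_r|^2dr=\tilde X-Z\otimes b$, the rule \eqref{leib} gives
$\delta X=A+B$, where
\[
A=\int e^rY_r^*\,\delta Y_r\,dr,\qquad
B=\int e^r\delta(Y_r^*)\tilde Y_r\,dr-V(Z\otimes b).
\]
We use the Cauchy--Schwarz inequality in the following form. If $m(r)>0$ and
$\int m(r)|Y_r|^2dr\le M$ with $M>0$, then for all vector-valued $\zeta$,
\begin{equation}\label{CS}
\Big\|M^{-1/2}\int Y_r^*\zeta_r\,dr\Big\|^2\le\int\frac{\|\zeta_r\|^2}{m(r)}\,dr .
\end{equation}
With $m(r)=e^r$ this gives $\|X^{-1/2}A\|_2^2\le Q$. Applied to $\tilde Y$, it
gives
$\|\int e^r\delta(Y_r^*)\tilde Y_r\tilde X^{-1/2}dr\|_2^2
\le\tn{\delta(Y^*)}^2=Q$.
Moreover $\|V(Z\otimes b)\tilde X^{-1/2}\|_2^2=\tr(ZX'^{-1}Z)\le Q$. Hence
$\|B\tilde X^{-1/2}\|_2\le2\sqrt Q$. The entries of $\delta(X^{1/2})$ are
$(A_{kl}+B_{kl})/(\sqrt{a_k}+\sqrt{q_l})$, which proves the first claim.

By Taylor's formula,
$G(a,q)=(a-q)^2\int_0^1\frac{(1-\theta)\,d\theta}{\theta a+(1-\theta)q}$. Thus
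\eqref{bregman} says that $D_\Phi(X\|h)=\|\delta X\|_X^2$ for the norm
\[
\|E\|_X^2=\sum_l\int_0^1(1-\theta)
\big\|(\theta X+(1-\theta)q_l)^{-1/2}Ev_l\big\|^2d\theta .
\]
Clearly $\|B\|_X\le\|B\tilde X^{-1/2}\|_2\le2\sqrt Q$. For $A$, apply \eqref{CS}
with $m(r)=\frac14(\theta e^r+(1-\theta)q_l)$ and $M=\theta X+(1-\theta)q_l$.
Since
\[
\int_0^1\frac{(1-\theta)e^r\,d\theta}{\theta e^r+(1-\theta)q}
\le\int_0^1\min\Big\{\frac1\theta,\frac{e^r}q\Big\}d\theta\le1+(r-\ln q)_+ ,
\]
we obtain $\|A\|_X\le2\tn{(\delta Y)W^1}$. As $W^1\ge1$, the second claim
follows.
\end{proof}

\section{From covariant to arbitrary reference states}\label{sec:main}

Fix $\rho,\sigma,h>0$, and let $\kappa=\kappa(\sigma,h)$ and
$\Lambda=1+\ln\kappa$. Entropy losses do not change when $\sigma$ is rescaled,
so we normalize it by $\|h\sigma^{-1}\|=1$. Then
$h^2\le\sigma^2\le\kappa^2h^2$, and by operator monotonicity
\begin{equation}\label{order}
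h^p\le\sigma^p\le\kappa^ph^p\qquad(0\le p\le2).
\end{equation}

\begin{theorem}[Nonlinear change of measure]\label{two}
With this normalization, there are an operator $X>0$ and fields $A^1,A^2,A^3$
with $\tn{A^i}<\infty$, all depending only on $(\rho,\sigma,h)$, such that for
every $h$-covariant channel $\Phi$,
\[
\frac{N_\Phi}{C\Lambda}\le D_\Phi(\rho\|\sigma)\le C\kappa\,N_\Phi,
\qquad N_\Phi:=D_\Phi(X\|h)+\sum_{i=1}^3Q_\Phi(A^i).
\]
\end{theorem}

We first construct $X$ and the fields, and then prove the two comparisons
separately.

\head{Construction of the change of measure:}
Let $x$ be the field \eqref{defx}. Define $y$ by the same formula, with $f$
replaced by the Gaussian $\psi(v)=\pi^{-1/4}e^{-v^2/2}$. Put
$u(w)=\rho^w\sigma^{-w}h^w$. Integrating term by term, we find
\begin{equation}\label{mellin}
\begin{aligned}
\int e^{wr}y_r\,dr&=(4\pi)^{1/4}e^{w^2/2}\,u(w)&&(w\in\mathbb C),\\
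\int e^{wr}x_r\,dr&=\frac\pi{\sin\pi w}\,u(w)&&(0<\re w<1),\\
\int e^{wr}(x_r-1)\,dr&=\frac\pi{\sin\pi w}\,u(w)&&(-1<\re w<0).
\end{aligned}
\end{equation}
For $\re w=0$ the operator $u(w)$ is unitary. For $\re w=\frac12$, \eqref{order}
gives $\rho/\kappa\le u(w)u(w)^*\le\rho$. Since $\int\psi^2=1$ and
$\int e^{-v}\psi(v)^2dv=e^{1/4}$, Plancherel's theorem yields
\begin{equation}\label{X0}
\int y_ry_r^*\,dr=1,\qquad
\frac{e^{1/4}}\kappa\rho\le X_0:=\int e^ry_ry_r^*\,dr\le e^{1/4}\rho .
\end{equation}
Again by \eqref{order}, $\|\rho^{-3/4}u(w)\|\le1$ for $\re w=\frac34$, and
$\|\rho^{3/4}u(w)\|\le\kappa$ for $\re w=-\frac34$. Fourier inversion on these
two lines gives $\|\rho^{-3/4}y_r\|\le Ce^{-3r/4}$ and
$\|\rho^{3/4}(1-x_\tau)\|\le C\kappa e^{3\tau/4}$. Hence
\begin{equation}\label{decay}
\|y_r^*(1-x_\tau)\|\le C\kappa\,e^{-3(r-\tau)/4}.
\end{equation}

One would like to apply Lemma \ref{frame} to $Y=y^*$ and $X=X_0$. However,
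Proposition \ref{kosaki} only controls $\delta(y^*)$ without the unbounded
weight $W^1$. We therefore subtract a correction which is small by
\eqref{decay}, but whose derivative cancels the part of $\delta(y^*)$ where the
weight is large. For $n\ge1$ let
\[
\bar x_{r,n}=\frac4n\int_{r-n}^{r-3n/4}x_\tau\,d\tau,\qquad
M_{r,n}=y_r^*(1-\bar x_{r,n}).
\]
By \eqref{decay}, $\|M_{r,n}\|\le C\kappa e^{-9n/16}$. Set $L=C_0\Lambda$ with
$C_0\ge32$. Then
\begin{equation}\label{eps}
\eps:=\int_L^\infty\sqrt n\,e^{n/2}\sup_r\|M_{r,n}\|\,dn
\le C\kappa e^{-L/32}\le Ce^{-C_0/32},
\end{equation}
with $C$ independent of $C_0$. We fix a universal $C_0$ so large that
$\eps\le\frac1{12}$ and that \eqref{III} below holds.

Let $\varphi(v)=(1-|v+1|)_+$. This function is supported in $[-2,0]$ and has
integral $1$. For $X>0$ define
\begin{equation}\label{defY}
Y_r(X)=y_r^*-\int_L^\infty M_{r,n}\,\varphi(\ln X-r+n)\,dn .
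\end{equation}

\begin{lemma}\label{fixed}
There is $X>0$ such that $Y=Y(X)$ satisfies
\[
\int e^r|Y_r|^2dr=X,\qquad\int|Y_r|^2dr\le4,\qquad
\frac\rho{4\kappa}\le X\le6\rho .
\]
\end{lemma}

\begin{proof}
We have $\int\varphi(\ln X-r+n)^2dr\le1$ and
$\int e^r\varphi(\ln X-r+n)^2dr\le9e^nX$. By Minkowski's inequality, for every
vector $v$,
\begin{align*}
\Big(\int\|(Y_r(X)-y_r^*)v\|^2dr\Big)^{1/2}&\le\eps\|v\|,\\
\Big(\int e^r\|(Y_r(X)-y_r^*)v\|^2dr\Big)^{1/2}&\le3\eps\|X^{1/2}v\| .
\end{align*}
The first bound and \eqref{X0} give $\int|Y_r(X)|^2dr\le4$. If $X\le4X_0$, the
second bound is at most $\frac12\|X_0^{1/2}v\|$. Therefore the map
$X\mapsto\int e^r|Y_r(X)|^2dr$ sends the compact convex set
$\{X_0/4\le X\le4X_0\}$ into itself. It is continuous, because
\[
\tn{Y(X_1)-Y(X_2)}\le
\eps\,\tn{\varphi(\ln X_1-\cdot)-\varphi(\ln X_2-\cdot)} .
\]
Brouwer's theorem provides a fixed point, and \eqref{X0} gives the last claim.
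\end{proof}

From now on $X$ and $Y$ are those of Lemma \ref{fixed}. Define
\[
F_r=f(\ln X-r),\qquad g=x-F,\qquad S_r=e^{-r/2}X^{1/2}.
\]
The fields of Theorem \ref{two} are $\sqrt\Lambda\,Y$, $g$ and $Sg$. They have
finite norm, since $\tn Y^2=\tr X$ and $g_r=O(e^{-|r|})$. Thus
\[
N_\Phi=D_\Phi(X\|h)+\Lambda Q_\Phi(Y)+Q_\Phi(g)+Q_\Phi(Sg).
\]

\begin{lemma}\label{rowg}
We have $\|g\|_\row^2\le C\Lambda$. For every $h$-covariant channel, the
canonical companion $x'$ satisfies $\|x'-F'\|_\row^2\le C\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{mellin}, $\int e^{wr}g_r\,dr=\frac\pi{\sin\pi w}(u(w)-X^w)$ for
$0<\re w<1$. By analytic continuation this holds for $|\re w|<1$. Operator
monotonicity of the logarithm gives
$\|\ln\sigma-\ln h\|+\|\ln\rho-\ln X\|\le C\Lambda$. Hence
$\|u(i\xi)-X^{i\xi}\|\le\min\{2,C\Lambda|\xi|\}$. By Plancherel's theorem,
\[
\|g\|_\row^2\le\frac1{2\pi}\int\frac{\min\{4,C^2\Lambda^2\xi^2\}}{\xi^2}\,d\xi
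\le C\Lambda .
\]
We only used $h\le\sigma\le\kappa h$ and $\rho/(4\kappa)\le X\le6\rho$. These
inequalities are preserved by $\Phi$, so the same argument applies to $x'-F'$.
\end{proof}

We also record that Proposition \ref{kosaki}, applied to $(X,h)$ in place of
$(\rho,\sigma)$, gives
\begin{equation}\label{Fbound}
\int\|X^{1/2}\delta F_r\|_2^2\,dr+\tn{\delta F}^2\le D_\Phi(X\|h).
\end{equation}

\head{Comparison of entropy losses from below:}

\begin{prop}\label{lower}
For every $h$-covariant $\Phi$, $N_\Phi\le C\Lambda\,D_\Phi(\rho\|\sigma)$.
\end{prop}

\begin{proof}
Write $\Delta=D_\Phi(\rho\|\sigma)$. Give $x$ and $y$ their canonical
companions, built from $(\rho',\sigma',h')$. Give $Y$ the companion obtained by
inserting $x',y',X'$ in \eqref{defY}, with the same $L$. We will not need the
analogue of \eqref{decay} for the companions. By Proposition \ref{kosaki},
\begin{equation}\label{control}
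\int\|\rho^{1/2}\delta x_\tau\|_2^2\,d\tau+\tn{\delta x}^2\le\Delta .
\end{equation}
The identities \eqref{mellin} hold for both triples. So the transform of
$\delta y$ is that of $\delta x$ multiplied by
$(4\pi)^{1/4}e^{w^2/2}\sin(\pi w)/\pi$, which is bounded on $\re w=\frac12$. By
Plancherel's theorem and Lemma \ref{proj}(i),
\begin{equation}\label{dy}
\tn{\delta(y^*)}^2=\tn{\delta y}^2\le C\Delta .
\end{equation}

Put $\varphi_{r,n}=\varphi(\ln X-r+n)$ and
$B_{r,\tau}=\delta(y_r^*)\tilde x_\tau+y_r^*\,\delta x_\tau$. The rule
\eqref{leib} gives $\delta Y=E^1+E^2-E^3$, where
\begin{align*}
E^1_r&=\delta(y_r^*)\Big(1-\int_L^\infty\tilde\varphi_{r,n}\,dn\Big),\\
E^2_r&=\int_L^\infty\Big(\frac4n\int_{r-n}^{r-3n/4}B_{r,\tau}\,d\tau\Big)
\tilde\varphi_{r,n}\,dn,\\
E^3_r&=\int_L^\infty M_{r,n}\,\delta\varphi_{r,n}\,dn .
\end{align*}
In the notation of \eqref{bregman}, let $\mu_k=\ln a_k$ and $\lambda_l=\ln q_l$.
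We estimate the three terms in the norm
\[
\tn{EW^L}^2=\sum_l\int e^r\big(L+(r-\lambda_l)_+\big)\|E_rv_l\|^2dr .
\]

\emph{First term.} The number
$1-\int_L^\infty\varphi(\lambda_l-r+n)\,dn$ lies in $[0,1]$, and it vanishes for
$r-\lambda_l\ge L+2$. By \eqref{dy},
\[
\tn{E^1W^L}^2\le(2L+2)\tn{\delta(y^*)}^2\le C\Lambda\Delta .
\]

\emph{Second term.} Suppose $n\ge L$ and $\varphi(\lambda_l-r+n)\ne0$. Then
$r-n\ge\lambda_l$ and $L+(r-\lambda_l)_+\le2n+2\le4n$. The weight is thus
compensated by the factor $4/n$ in the average, and Jensen's inequality gives
\[
\big(L+(r-\lambda_l)_+\big)\|E^2_rv_l\|^2
\le16\int_{\lambda_l}^\infty\|B_{r,\tau}v_l\|^2d\tau .
\]
Let $\Pi_\tau$ be the spectral projection of $\ln\tilde X$ for $(-\infty,\tau]$.
Sum over $l$ and integrate against $e^rdr$. By \eqref{row} and the definition of
$X_0$,
\[
\tn{E^2W^L}^2\le32\,\|\tilde x\Pi\|_\row^2\,\tn{\delta(y^*)}^2
+32\int\|X_0^{1/2}\delta x_\tau\|_2^2\,d\tau .
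\]
We have $\|\tilde F\Pi\|_\row^2=\int_{-\infty}^0f(v)^2dv\le1$, so Lemma
\ref{rowg} gives $\|\tilde x\Pi\|_\row^2\le C\Lambda$. By \eqref{X0},
\eqref{control} and \eqref{dy}, $\tn{E^2W^L}^2\le C\Lambda\Delta$.

\emph{Third term.} For $\mu,\lambda\in\RR$ and $d=\mu-\lambda$,
\begin{multline*}
\int e^s\big(1+(s-\lambda)_+\big)|\varphi(\mu-s)-\varphi(\lambda-s)|^2ds\\
\le Ce^{\lambda+d_+}(1+d_+)\min\{1,d^2\}\le C\,G(e^\mu,e^\lambda).
\end{multline*}
The first inequality holds because the integrand is supported in
$[\mu,\mu+2]\cup[\lambda,\lambda+2]$, and $\varphi$ is $1$-Lipschitz with values
in $[0,1]$. The second follows from
$G(e^\mu,e^\lambda)=e^\lambda(de^d-e^d+1)$ by considering $d\to0$ and
$d\to\pm\infty$. For $n\ge L$ and $s=r-n$ we have
$L+(r-\lambda)_+\le2n(1+(s-\lambda)_+)$. The entries of $\delta\varphi_{r,n}$
are $V_{kl}\,(\varphi(\mu_k-s)-\varphi(\lambda_l-s))$. So \eqref{bregman} gives
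\[
\tn{(\delta\varphi_{\cdot,n})W^L}^2\le Cne^nD_\Phi(X\|h),
\]
with $C$ independent of $C_0$. By Minkowski's inequality, \eqref{eps} and the
choice of $C_0$,
\begin{equation}\label{III}
\tn{E^3W^L}\le C\eps\,D_\Phi(X\|h)^{1/2}\le\tfrac18D_\Phi(X\|h)^{1/2}.
\end{equation}

Lemma \ref{frame} now yields
\[
D_\Phi(X\|h)^{1/2}\le4\tn{(\delta Y)W^L}
\le C(\Lambda\Delta)^{1/2}+\tfrac12D_\Phi(X\|h)^{1/2}.
\]
Hence $D_\Phi(X\|h)$ and $\tn{(\delta Y)W^L}^2$ are both at most
$C\Lambda\Delta$. The latter is at least $L\,Q_\Phi(Y)$, so
\begin{equation}\label{half}
D_\Phi(X\|h)+\Lambda Q_\Phi(Y)\le C\Lambda\Delta .
\end{equation}

It remains to treat $g$, for which we take the companion $g'=x'-F'$. From
$X\le6\rho$, \eqref{control}, \eqref{Fbound} and \eqref{half} we get
\[
\int\|X^{1/2}\delta g_r\|_2^2\,dr+\tn{\delta g}^2\le C\Lambda\Delta .
\]
This bounds $Q_\Phi(g)$. Moreover
\begin{equation}\label{Sg}
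e^{r/2}\,\delta(Sg)_r=X^{1/2}\delta g_r+\delta(X^{1/2})\,\tilde g_r .
\end{equation}
By \eqref{row} and Lemmas \ref{rowg} and \ref{frame},
\[
Q_\Phi(Sg)\le C\Lambda\Delta+2\|g'\|_\row^2\|\delta(X^{1/2})\|_2^2
\le C\Lambda\Delta+C\Lambda Q_\Phi(Y).
\]
By \eqref{half}, this is at most $C\Lambda\Delta$.
\end{proof}

\head{Comparison of entropy losses from above:}

\begin{prop}\label{upper}
For every $h$-covariant $\Phi$, $D_\Phi(\rho\|\sigma)\le C\kappa N_\Phi$.
\end{prop}

\begin{proof}
This time we choose the companions $g'=Tg$ and $x'=F'+Tg$. The proof of
Proposition \ref{kosaki} shows that
\[
D_\Phi(\rho\|\sigma)\le\int\|\rho^{1/2}\delta x_r\|_2^2\,dr
+\kappa\tn{\delta x}^2 .
\]
We use $\rho\le4\kappa X$, $x=F+g$, \eqref{Fbound} and
$\tn{\delta g}^2=Q_\Phi(g)$ to obtain
\begin{equation}\label{up}
D_\Phi(\rho\|\sigma)\le8\kappa\Big(D_\Phi(X\|h)+Q_\Phi(g)
+\int\|X^{1/2}\delta g_r\|_2^2\,dr\Big).
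\end{equation}
The companion of $Sg$ is $S'\,Tg$. By \eqref{Sg}, \eqref{row} and Lemma
\ref{proj}(i),(iii), the last integral is at most
\[
2Q_\Phi(Sg)+2\tn{T(Sg)-S'\,Tg}^2+2\|g\|_\row^2\|\delta(X^{1/2})\|_2^2 .
\]
For the middle term, write
\[
(T(Sg)-S'\,Tg)_s
=\sum_je^{\omega_j}\big(K_jS_{s+\omega_j}-S'_sK_j\big)\,g_{s+\omega_j}K_j^* .
\]
The column $(e^{\omega_j/2}K_j^*)_j$ is an isometry by \eqref{kraus}. Therefore
\begin{align*}
\tn{T(Sg)-S'\,Tg}^2
&\le\sum_j\int e^r\|(K_jS_r-S'_{r-\omega_j}K_j)g_r\|_2^2\,dr\\
&=\int\|\delta(X^{1/2})^*g_r\|_2^2\,dr
\le\|g\|_\row^2\|\delta(X^{1/2})\|_2^2 .
\end{align*}
By Lemmas \ref{rowg} and \ref{frame}, the integral in \eqref{up} is at most
$2Q_\Phi(Sg)+C\Lambda Q_\Phi(Y)$.
\end{proof}

Propositions \ref{lower} and \ref{upper} prove Theorem \ref{two}.

\begin{proof}[Proof of Theorem \ref{main}]
By homogeneity, \eqref{hyp} holds with $X$ in place of $\rho$. Together with
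Lemma \ref{lin}, this gives $N_{\Phi_0}\le\sum_ic_iN_{\Phi_i}$. By Theorem
\ref{two},
\[
D_{\Phi_0}(\rho\|\sigma)\le C\kappa N_{\Phi_0}\le C\kappa\sum_ic_iN_{\Phi_i}
\le C\kappa\Lambda\sum_ic_iD_{\Phi_i}(\rho\|\sigma).\qedhere
\]
\end{proof}

\section{Modified logarithmic Sobolev inequalities}\label{sec:mlsi}

In the rest of the paper, $\Theta(\kappa)=C\kappa(1+\ln\kappa)$ is the factor of
Theorem \ref{main}. A Lindbladian is a map $\cL$ such that $e^{-t\cL}$ is a
channel for all $t\ge0$. If it has a full-rank invariant state $\sigma$, let
$\alpha_{\mathrm{CLSI}}(\cL)$ be the largest $\alpha$ such that
\[
D\big((e^{-t\cL}\otimes\id_R)(\rho)\,\|\,\sigma\otimes\rho_R\big)
\le e^{-\alpha t}D(\rho\|\sigma\otimes\rho_R)
\]
for all $t\ge0$, all systems $R$ and all states $\rho$ on $\cH\otimes\cH_R$.
Restricting to trivial $R$ defines $\alpha_{\mathrm{MLSI}}(\cL)$. With this
convention both constants vanish unless $\cL$ is primitive. For any two
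full-rank states, put
\[
I_\cL(\rho\|\sigma)
=-\frac d{dt}\Big|_{t=0}D(e^{-t\cL}(\rho)\|e^{-t\cL}(\sigma)).
\]
This quantity is linear in $\cL$ by the chain rule of calculus, and nonnegative
by data processing. For invariant $\sigma$ it is the entropy production. We
start with a statement that does not require primitivity.

\begin{prop}\label{nonprim}
Suppose the channels $e^{-t\cL}$ fix a full-rank state $h$ and are
$h$-covariant. Let $\cE$ be the trace adjoint of an $h$-preserving conditional
expectation. Assume that $\cE e^{-t\cL}=\cE$ and
$D(e^{-t\cL}(\rho)\|\cE(\rho))\le e^{-\alpha t}D(\rho\|\cE(\rho))$ for some
$\alpha>0$, all $t\ge0$ and all states $\rho$. Then, for all full-rank states
$\rho$ and $\sigma$,
\[
\alpha\,D_\cE(\rho\|\sigma)\le\Theta(\kappa(\sigma,h))\,I_\cL(\rho\|\sigma).
\]
\end{prop}

\begin{proof}
The channel $\cE$ is $h$-covariant by Takesaki's theorem, and it satisfies
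$D_\cE(\rho\|h)=D(\rho\|\cE(\rho))$; see \cite{OP} for both facts. The assumed
decay therefore reads
$(1-e^{-\alpha t})D_\cE(\rho\|h)\le D_{e^{-t\cL}}(\rho\|h)$. Apply Theorem
\ref{main}, divide by $t$ and let $t\to0$.
\end{proof}

\begin{cor}\label{add}
Suppose the channels $e^{-t\cL}$ fix a full-rank state $h$ and are
$h$-covariant. Let $c>0$, and let $\cK$ be any Lindbladian such that $c\cL+\cK$
has a full-rank invariant state $\sigma$. Then, with $\kappa=\kappa(\sigma,h)$,
\[
\alpha_{\mathrm{MLSI}}(c\cL+\cK)\ge
\frac{c\,\alpha_{\mathrm{MLSI}}(\cL)}{\Theta(\kappa)},\qquad
\alpha_{\mathrm{CLSI}}(c\cL+\cK)\ge
\frac{c\,\alpha_{\mathrm{CLSI}}(\cL)}{\Theta(\kappa)} .
\]
\end{cor}

\begin{proof}
Let $\pi$ be the maximally mixed state on $R$. Apply Proposition \ref{nonprim}
to $\cL\otimes\id_R$, with $\cE(\rho)=h\otimes\rho_R$ and the reference states
$h\otimes\pi$ and $\sigma\otimes\pi$. This does not change $\kappa$, and
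$D_\cE(\rho\|\sigma\otimes\pi)=D(\rho\|\sigma\otimes\rho_R)$. Since
$I_{\cK\otimes\id}\ge0$,
\[
c\,\alpha_{\mathrm{CLSI}}(\cL)\,D(\rho\|\sigma\otimes\rho_R)
\le\Theta(\kappa)\,I_{(c\cL+\cK)\otimes\id}(\rho\|\sigma\otimes\pi).
\]
Along the evolution $\rho_t$ generated by $(c\cL+\cK)\otimes\id$, the marginal
$\rho_R$ is constant and full rank is preserved. So the last factor, evaluated
at $\rho_t$, equals $-\frac d{dt}D(\rho_t\|\sigma\otimes\rho_R)$. Gr\"onwall's
lemma gives the complete bound for full-rank $\rho$, and continuity extends it
to all states. For the ordinary bound take $R$ trivial.
\end{proof}

\begin{rem}
A detailed balance generator with Bohr frequencies $\omega_j$ has the form
$c\cL_0+\cK$, where $\cL_0$ is its heat generator in the sense of \cite{JLR} and
$c=\min_je^{-|\omega_j|/2}$. For maximally mixed $h$, Corollary \ref{add}
therefore recovers the primitive comparison theorem of \cite{JLR}, up to the
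factor $C(1+\ln\kappa)$. It also applies after adding a Hamiltonian or further
baths, when the invariant state has no relation to the jump operators. As in the
classical theorem, a bound on $\kappa$ has to be supplied separately.
\end{rem}

\section{Strong data processing and quasi-factorization}\label{sec:sdpi}

\head{Strong data processing:}
Let $\eta(\Phi,\sigma)$ be the supremum of
$D(\Phi(\rho)\|\Phi(\sigma))/D(\rho\|\sigma)$ over states $\rho\ne\sigma$. The
discrete-time estimate in \cite[Section 5]{JLR} multiplies $\eta$ by the
condition number, and becomes trivial once the product exceeds $1$. Theorem
\ref{main} compares $1-\eta$ instead.

\begin{cor}
Let $\Phi$ be $h$-covariant, let $\Xi$ be any channel between the same spaces,
and let $0<c\le1$. For every full-rank state $\sigma$,
\[
1-\eta\big(c\Phi+(1-c)\Xi,\sigma\big)\ge
\frac{c\,(1-\eta(\Phi,h))}{\Theta(\kappa(\sigma,h))} .
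\]
\end{cor}

\begin{proof}
For $c=1$, apply Theorem \ref{main} with $\Phi_0=\tr$ and $\Phi_1=\Phi$. In
general, joint convexity and data processing give
$D_{c\Phi+(1-c)\Xi}\ge cD_\Phi$.
\end{proof}

\head{Quasi-factorization:}
Let $\cH=\cH_1\otimes\dots\otimes\cH_n\otimes\cH_R$. For
$A\subset[n]=\{1,\dots,n\}$, write $D_A$ for the entropy loss under the partial
trace over $A$. This is the conditional relative entropy of Capel, Lucia and
P\'erez-Garc\'ia \cite{CLP}, who proved $D\le c\,(D_A+D_B)$ for bipartite
reference states sufficiently close to a product. See \cite{LC} for a review.

\begin{cor}\label{shearer}
Let $c_A\ge0$ satisfy $\sum_{A\ni i}c_A\ge1$ for all $i\in[n]$. For all
full-rank states $\rho,\sigma$ and every full-rank product state
$h=h_1\otimes\dots\otimes h_n\otimes h_R$,
\[
D_{[n]}(\rho\|\sigma)\le
\Theta(\kappa(\sigma,h))\sum_{A\subset[n]}c_A\,D_A(\rho\|\sigma).
\]
\end{cor}

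\begin{proof}
By Theorem \ref{main}, it suffices to recall the standard proof for $\sigma=h$
with constant $1$. The set function $d(A)=D_A(\rho\|h)$ vanishes at the empty
set. It is increasing by data processing, and submodular by strong
subadditivity. Hence $d(A)\ge\sum_{i\in A}\big(d([i])-d([i-1])\big)$, with
nonnegative summands. Multiply by $c_A$ and sum over $A$.
\end{proof}

For example, let $\sigma\propto e^{-\beta H}$, where $H$ is a sum of commuting
local terms. Let $B$ be a set of sites, and let $H_B$ be the sum of the terms
that meet $B$. The state $h\propto e^{-\beta(H-H_B)}$ is of the form
$1_B\otimes h_{B^c}$, and $\kappa\le e^{2\beta\|H_B\|}$. Hence
\[
D_B(\rho\|\sigma)\le
\Theta\big(e^{2\beta\|H_B\|}\big)\sum_{i\in B}D_{\{i\}}(\rho\|\sigma).
\]
An inequality of this type was assumed in \cite{BCLPR}. Gao, Guo and Wang
\cite{GGW} have since proved such refinements for spin chains, including
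noncommuting ones. Their constants behave much better in $|B|$, and may depend
on the local dimension. The constant in Corollary \ref{shearer} involves neither
the geometry nor any dimension.

\section{Optimality}\label{sec:sharp}

\begin{prop}
\begin{enumerate}
\item[(i)] The factor in Theorem \ref{main} cannot be smaller than
$(\kappa+1)^2/(4\kappa)$.
\item[(ii)] For every $\kappa>1$, Theorem \ref{main} fails with any finite
factor if the channels are not required to be $h$-covariant.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mathsf X,\mathsf Z$ be Pauli matrices.

(i) On two qubits, $D\le D_{\{1\}}+D_{\{2\}}$ holds for maximally mixed $h$.
Take $\sigma\propto\operatorname{diag}(\kappa,1,1,\kappa)$ and
$\rho=(1+t\,\mathsf Z\otimes1)\sigma$, and put $m=\frac{\kappa-1}{\kappa+1}$.
Then $D(\rho\|\sigma)=t^2/2+O(t^4)$ and $D_{\{2\}}(\rho\|\sigma)=0$, while
$D_{\{1\}}(\rho\|\sigma)=(1-m^2)t^2/2+O(t^4)$. Let $t\to0$.

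(ii) On one qubit, let $\Phi$ be complete dephasing in the eigenbasis of
$\mathsf Z$. Let $h=(1+m\mathsf X)/2$ with $m$ as above, and let $\sigma=1/2$,
so that $\kappa(\sigma,h)=\kappa$. Put
$k(t)=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}$. If $\rho$ has Bloch vector
$(r_1,r_2,r_3)$ of length $r$, then $D(\Phi(\rho)\|\Phi(h))=k(r_3)\le r_3^2$ and
\[
D(\rho\|h)=k(r)-k(r_1)+D\big(\tfrac{1+r_1\mathsf X}2\,\big\|\,h\big).
\]
The power series gives $k(r)-k(r_1)-k(r_3)\ge r_1^2r_3^2/6$. By Pinsker's
inequality,
\[
D_\Phi(\rho\|h)\ge r_3^2\Big(\frac{r_1^2}6+\frac{(r_1-m)^2}2\Big)
\ge\frac{m^2r_3^2}8 .
\]
Hence $D(\rho\|h)\le(1+8/m^2)D_\Phi(\rho\|h)$ for all states $\rho$. On the
other hand, $D_\Phi(\rho\|\sigma)=0<D(\rho\|\sigma)$ for every diagonal
$\rho\ne\sigma$.
\end{proof}

\begin{rem}
We do not know whether the factor $1+\ln\kappa$ is needed, nor whether the loss
can be made to tend to $1$ as $\kappa\to1$. When $\sigma$ and $h$ do not
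commute, a bound on $\kappa$ is stronger than an order bound
$c\,h\le\sigma\le c'h$. The stronger assumption enters only through
\eqref{decay}, and we leave open whether an order bound suffices.
\end{rem}

\end{document}
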